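\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Scalable Derivative-Free Optimization of Coupled Black Boxes\\ Using Only Feasible Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To make derivative-free optimization (DFO) scale, decomposition methods such as ADMM evaluate the blocks of a separable objective at mutually inconsistent points. This is impossible when the blocks belong to one plant or one simulator. We prove that it is also unnecessary. Consider the average of $N$ convex black-box functions of $d$ variables each, coupled by an arbitrary known convex constraint. An evaluation must be made at a feasible point, and it returns one noisy value per block. We give an algorithm that reaches accuracy $\epsilon$ with $\widetilde O(d^5/\epsilon^2)$ evaluations. \emph{The bound depends neither on $N$ nor on the coupling, even in its logarithmic factors}, and its power of $\epsilon$ is optimal. Earlier methods for this problem have bounds that are polynomial in $N$ or exponential in $d$. If only the average of the block values is observed, $\Omega(Nd^2/\epsilon^2)$ evaluations are necessary. For nonsmooth weakly convex blocks, we reach approximate Clarke stationarity with $\widetilde O(d^5/\epsilon^6)$ feasible evaluations, again for every $N$ and every coupling. The bounds count evaluations; the computation between evaluations is in general exponential.
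\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

When an objective is accessible only through experiments or simulations, the main cost of optimizing it is the number of evaluations. In \emph{derivative-free optimization (DFO)} this number grows with the number of variables \cite{conn,larson}, and under noise it grows at least quadratically \cite{shamir}. Large engineering systems, however, are assembled from small units whose costs can often be measured separately. One may hope that the number of evaluations is then governed by the size of a unit and not by the size of the system.

Fasiku and Tang \cite{fasiku} pursue this goal for general linear coupling. They use a two-level alternating direction method of multipliers (ADMM) whose subproblems are solved by derivative-free trust-region methods. On their arrowhead benchmark, the largest number of evaluations spent on one block rises only from 3{,}548 to 13{,}429 as the dimension rises from 10 to 1200. They use this per-block count as a proxy for the number of evaluations of the whole system, and they leave convergence rates to future work.

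The present paper starts from that proxy. The two counts measure different things. ADMM evaluates each block at a point of that block's choosing, and these points need not satisfy the coupling constraints. A running plant or a monolithic simulator can be evaluated only at a state that satisfies all balances and capacities, so the experiment in one block restricts the experiments in the others. We ask whether \emph{the scalability promised by decomposition can be attained with evaluations of the whole system}, for every coupling and in the presence of noise.

\subsection{Problem Description}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x=(x_1,\dots,x_N)\in X}\ F(x):=\frac1N\sum_{i=1}^N f_i(x_i)+g(x),\qquad x_i\in\R^d .
\end{equation}
The convex set $X$ and the convex function $g$ are known. The functions $f_i$ are black boxes and may be nonsmooth. A \emph{feasible evaluation} selects one point $z\in X$ and returns
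\begin{equation}\label{eq:oracle}
Y_i=f_i(z_i)+e_i,\qquad i=1,\dots,N,
\end{equation}
where $e_i$ is measurement noise. Accuracy refers to the average in \eqref{eq:problem}. This is the appropriate scale, since even without coupling the error in the sum must grow linearly in $N$ (Proposition~\ref{prop:lower}).

The constraints $\sum_iA_ix_i+B\bar x=b$ of \cite{fasiku}, together with bounds on the $x_i$, take this form once $\bar x$ is eliminated. A known convex cost on $\bar x$ becomes the term $g$. Formulation \eqref{eq:problem} also covers partially separable objectives $\sum_if_i(P_iu)$, where the $P_i$ are linear maps into $\R^d$ and $u$ ranges over a compact convex set of any dimension. The set $X$ may have empty interior and may be arbitrarily ill-conditioned.

\subsection{Relevant Literature}

Partial separability has long been exploited in DFO \cite{colson,porcelli}. ADMM-based black-box methods \cite{krishna,fasiku} and distributed bandit methods with coupled constraints \cite{yi} satisfy the coupling only in the limit or on average. With exact subgradients, Dong et al.\ \cite{dong} minimize a decomposable convex function using a total number of block queries that is nearly linear in $Nd$. Their blocks are also queried separately. Fontaine et al.\ \cite{fontaine} keep all queries feasible for scalar blocks on a simplex, and they observe noisy derivatives.

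Feasible evaluations of noisy values are the subject of bandit convex optimization. The one-point smoothing method of Flaxman et al.\ \cite{flaxman} uses of order $\epsilon^{-4}$ evaluations. The optimal order $\epsilon^{-2}$ was reached with successively better dependence on the total dimension $n$ in \cite{agarwal,bel,lg,fokkema}, among other works. The regret bound of Bakhtiari et al.\ \cite{bakhtiari} gives $\widetilde O(n^3/\epsilon^2)$ even for adversarial losses. A recent preprint \cite{cubic} goes below the cubic dependence for a fixed objective, and \cite{rajaraman} gives improved lower bounds on regret. In our problem $n$ can be as large as $Nd$.

Feedback on individual components is the subject of combinatorial semi-bandits. If each block is discretized, the regret bound of Audibert et al.\ \cite{audibert} gives an evaluation count independent of $N$ but exponential in $d$. This is the closest earlier result that we know. Table~\ref{tab:compare} summarizes the comparison. For $N=1$ our bound is weaker than the known ones. The new point is its uniformity in $N$ and $X$.

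\begin{table}[ht]
\centering\small
\caption{Feasible evaluations sufficient for accuracy $\epsilon$ with convex $G$-Lipschitz blocks, up to logarithmic factors. The first three rows are direct adaptations of the cited methods to \eqref{eq:problem} with $g=0$ and bounded observations.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method & Evaluations & Coupling\\
\midrule
Monolithic bandit method \cite{bakhtiari} & $N^3d^3\epsilon^{-2}$ & any\\
Semi-bandit method on a grid \cite{audibert} & $O(G/\epsilon)^d\,\epsilon^{-2}$ & any\\
Blockwise smoothing \cite{flaxman} & $\mathrm{poly}(d,G,1/r)\,\epsilon^{-4}$ & $X$ contains a product of $r$-balls\\
Theorem~\ref{thm:convex} & $d^5\epsilon^{-2}$ & any\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of our proof have earlier sources. Regularizing only the marginals of a distribution over feasible points is standard for semi-bandits \cite{audibert}. Surrogate losses that lie below the true loss come from \cite{bel,lg}, and negative bonuses are used in \cite{zimmert,fokkema}. Our local ellipsoid is a regularized form of the $\ell_1$ Lewis position \cite{lewis}, or of an $M$-estimator of scatter \cite{maronna}. Our sampling weights are a dyadic analogue of the series for $1$-stable laws \cite{lepage}; such laws are used for oblivious $\ell_1$ embeddings in \cite{sohler}. The reduction from weakly convex to convex problems is the inexact proximal point method, as in \cite{davis}.

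\subsection{Summary of Contributions}

\textbf{1. An evaluation count independent of the size of the system.}
For convex blocks, $T$ feasible evaluations give expected error at most $Cd^{5/2}\log^6(8dGT)/\sqrt T$, where $C$ is an absolute constant (Theorem~\ref{thm:convex}). The noise needs only bounded variance and may be correlated across blocks.

\medskip\noindent
\textbf{2. One feasible experiment that serves all blocks.}
We construct a random point of $X$ that each block can reweight into a conditionally Gaussian experiment adapted to its own ellipsoid (Lemma~\ref{lem:experiment}). We also construct a regularizer that absorbs the large variance of the resulting estimates far from that ellipsoid (Lemma~\ref{lem:update}). Neither step requires a union bound over the blocks.

\medskip\noindent
\textbf{3. Nonconvex blocks and lower bounds.}
Theorem~\ref{thm:nonconvex} extends the result to weakly convex blocks, including all blocks with a Lipschitz gradient. Proposition~\ref{prop:lower} shows that the rate $T^{-1/2}$ is optimal and that independence of $N$ is lost if only the aggregate value is observed.

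\medskip
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:algo} presents the algorithm and its analysis. Section~\ref{sec:examples} contains the lower bounds and two applications, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $t_-=\max\{-t,0\}$. The letter $C$ denotes an absolute constant that may change from line to line. The notation $\widetilde O$ hides powers of $\log(2dG/\epsilon)$, and of $\log(2\rho)$ in the weakly convex case.

\subsection{Poisson Sampling}

Let $n_1,\dots,n_h$ be independent Poisson variables with means $\bar n_1,\dots,\bar n_h$. For numbers $t_e\ge0$, with the convention $0^0=1$,
\begin{equation}\label{eq:pgf}
\E\prod_e t_e^{n_e}=\exp\Big(\sum_e\bar n_e(t_e-1)\Big).
\end{equation}
Hence $\prod_et_e^{n_e}\exp(-\sum_e\bar n_e(t_e-1))$ is a probability density. Under this density the $n_e$ are independent Poisson variables with means $t_e\bar n_e$.

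\begin{lemma}[Matrix Chernoff bound, \cite{tropp}]\label{lem:chernoff}
Let $W=W_0+\sum_{e=1}^hn_eW_e$, where $W_0,\dots,W_h$ are fixed positive semidefinite $d\times d$ matrices and $\|W_e\|\le b$ for $e\ge1$. If $\E W\succeq\beta I$, then $W\succeq\frac\beta2I$ with probability at least $1-d\exp(-\beta/(8b))$.
\end{lemma}

In \cite{tropp} this is proved for finite sums of independent positive semidefinite matrices of norm at most $b$. The form above follows by splitting $W_0$ into small equal parts and writing each $n_e$ as a limit, in total variation, of binomial variables with the same mean.

\subsection{Gaussian Integration by Parts}

Let $v$ be Gaussian with mean $\zeta$ and covariance $\Gamma\succ0$. If $\phi:\R^d\to\R$ is Lipschitz and $U$ is a polynomial vector field, then
\begin{equation}\label{eq:ibp}
\E\ip{\nabla\phi(v)}{U(v)}=\E\Big[\phi(v)\big(\ip{\Gamma^{-1}(v-\zeta)}{U(v)}-\operatorname{div}U(v)\big)\Big].
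\end{equation}
This identity lets us estimate averages of tangent planes from function values. We apply it to convex $G$-Lipschitz functions $f$ on a compact convex set $K$. Such a function is extended to $\R^d$ by $p\mapsto\min_{x\in K}\{f(x)+G\|p-x\|\}$, which is again convex and $G$-Lipschitz. The extension is used only in the analysis.

\subsection{Stationarity for Weakly Convex Blocks}

A function $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex. Let $\|x\|_{\rm av}^2=\frac1N\sum_i\|x_i\|^2$. Suppose that $X$ is compact, $g$ is lower semicontinuous, and each $f_i$ is $\rho$-weakly convex on an open convex set containing the $i$th projection of $X$. Then
\[
P(x)=\arg\min_{u\in X}\big\{F(u)+\rho\|u-x\|_{\rm av}^2\big\}
\]
is well defined. By the convex sum rule, the residual $r(x)=2\rho(x-P(x))$ satisfies
\begin{equation}\label{eq:kkt}
r(x)\in\prod_{i=1}^N\partial_Cf_i\big(P(x)_i\big)+N\,\partial(g+\iota_X)\big(P(x)\big),
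\end{equation}
where $\partial_C$ is the Clarke subdifferential and $\iota_X$ is the indicator function of $X$. Thus a small value of $\|r(x)\|_{\rm av}$ places $x$ close to a feasible point with a small KKT residual. Passing to a nearby point is natural for nonsmooth functions: the derivative of $|x|$ has modulus one arbitrarily close to the minimizer.

\section{Proposed Algorithm}\label{sec:algo}

\subsection{Overview}

We work under the following assumptions. Their normalizations are discussed in Section~\ref{sec:tuning}.

\begin{assumption}\label{ass:set}
The set $X\subset(\R^d)^N$ is nonempty, compact and convex. Its projection $K_i$ on each block lies in the unit ball. The function $g:X\to\R$ is convex and lower semicontinuous.
\end{assumption}

\begin{assumption}\label{ass:lip}
On $K_i$, the function $f_i$ takes values in $[0,1]$ and is $G$-Lipschitz, for a known $G\ge1$.
\end{assumption}

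\begin{assumption}\label{ass:noise}
Given all earlier observations and all random choices made so far by the algorithm, each $e_i$ in \eqref{eq:oracle} has mean zero and variance at most one.
\end{assumption}

\begin{assumption}\label{ass:convex}
Each $f_i$ is convex on $K_i$.
\end{assumption}

The algorithm maintains a distribution $\pi$ over feasible candidates. Each block fits an ellipsoid to its marginal of $\pi$, and this ellipsoid acts as its trust region. The difficulty is to probe all $N$ ellipsoids with one feasible point.

A convex combination of samples from $\pi$ is always feasible, and the law of its $i$th block depends only on the $i$th marginal. However, a direction used by a fraction $2^{-j}$ of the candidates appears only after about $2^j$ samples, while averaging that many samples suppresses the more common directions. We therefore add averages of all dyadic sizes. The small averages occasionally give a block a distant outlier. Each block removes these with its own importance weight, chosen so that the mean of the experiment does not change.

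For a budget of $T$ evaluations, set
\begin{equation}\label{eq:param}
\begin{gathered}
\delta=\frac1{8dGT},\qquad \ell=\log\frac1\delta,\qquad \kappa=\Big(\frac\delta3\Big)^{d+1},\qquad L=\log\Big(1+\frac1\kappa\Big),\\
D=2560\,\ell,\qquad J=\Big\lceil\log_2\frac{3D}\delta\Big\rceil,\qquad R=d(J+1)^3,\qquad \Lambda=4\sqrt\ell,\\
\gamma=\frac1{128\,\ell R},\qquad s=\frac{\gamma}{\Lambda\sqrt{8D}},\qquad V=\frac{C_1}s,\qquad \lambda=\sqrt{\frac{\ell L}T},\qquad\eta=\frac\lambda{3VL}.
\end{gathered}
\end{equation}
Here $C_1\ge1$ is the absolute constant of Lemma~\ref{lem:estimate}. These definitions give
\begin{equation}\label{eq:sizes}
\ell>2,\qquad d\ell\le L\le4d\ell,\qquad 1\le J\le C\ell,\qquad 1\le1/s\le Cd\ell^5 .
\end{equation}

\paragraph{Candidates.}
Choose a $\delta$-net $\mathcal C_i\subset K_i$ with at most $(3/\delta)^d$ points, and let $q_i:K_i\to\mathcal C_i$ be a nearest-point map. Partition $X$ according to the value of $(q_1(x_1),\dots,q_N(x_N))$. From each part select one point at which $g$ is within $\delta$ of its infimum on that part. The selected points form a finite set $\mathcal X\subset X$. For a distribution $\pi$ on $\mathcal X$, let $\nu_i(\pi)$ be the law of $q_i(x_i)$ when $x\sim\pi$.

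\paragraph{Local geometry.}
We describe one block and omit its index. Let
\[
\varphi(t)=2t-\frac1L\int_0^t\log\Big(1+\frac u\kappa\Big)\,du .
\]
On $[0,1]$ we have $t\le\varphi(t)\le2t$ and $\varphi''(t)=-1/(L(t+\kappa))$. For a distribution $\nu$ on $\mathcal C$, define
\begin{equation}\label{eq:H}
\begin{aligned}
h(\nu;M,a)&=-\log|\det M|+\frac{\delta^2}2\|M\|_F^2+\sum_{c\in\mathcal C}\varphi(\nu_c)\sqrt{d^2+\|Mc-a\|^2},\\
H(\nu)&=\min_{M\succ0,\ a\in\R^d}h(\nu;M,a).
\end{aligned}
\end{equation}
The function $H$ is concave, being a minimum of concave functions. With $(M,a)$ the minimizer, put
\[
m=\sum_c\nu_cc,\quad u_c=M(c-m),\quad y_c=Mc-a,\quad w_c=\sqrt{d^2+\|y_c\|^2},\quad \theta_c=\frac{\varphi(\nu_c)}{\nu_c}\,\frac{y_c}{w_c},
\]
with $\theta_c=0$ when $\nu_c=0$. The weight $w_c$ measures how far $c$ is from the center of the ellipsoid.

\paragraph{The experiment.}
Let $\mu=\sum_x\pi_xx$. Independently for $j=0,\dots,J$, draw a Poisson number, with mean $2^j$, of independent samples from $\pi$. List all samples with their levels as $\Pi=((j_k,x^k))_k$. Draw independent standard normal numbers $\xi_k$, and set
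\begin{equation}\label{eq:query}
\alpha_k=\gamma2^{-j_k}\Big(1+\frac{\xi_k}\Lambda\Big),\qquad
z=\begin{cases}\mu+\sum_k\alpha_k(x^k-\mu)&\text{if all }\alpha_k\ge0\text{ and }\sum_k\alpha_k\le1,\\ \mu&\text{otherwise.}\end{cases}
\end{equation}
In both cases $z\in X$.

\paragraph{Block estimates.}
For block $i$, write $c_k=q_i(x_i^k)$. Let $j(c)$ be the least integer $j\ge0$ with $2^jR\ge w_c$. Lemma~\ref{lem:geometry} below gives $j(c)\le J$. Define
\begin{equation}\label{eq:psi}
\chi_j(c)=\begin{cases}0,&j<j(c),\\ j(c)+1,&j=j(c),\\1,&j>j(c),\end{cases}
\qquad
\psi=\exp\Big(-\sum_{j,c}2^j\nu_c(\chi_j(c)-1)\Big)\prod_k\chi_{j_k}(c_k).
\end{equation}
The key property of these factors is that $\sum_{j=0}^J\chi_j(c)=J+1$ for every $c$.

Next, draw an independent standard normal vector $\xi'\in\R^d$, and put
\[
\zeta=\gamma\sum_k2^{-j_k}u_{c_k},\qquad
\Gamma_0=\frac{\gamma^2}{\Lambda^2}\Big(\sum_k4^{-j_k}u_{c_k}u_{c_k}^\top+\delta^2M^2\Big),
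\]
\[
(v,\Gamma)=\begin{cases}\big(\sum_k\alpha_ku_{c_k}+\frac{\gamma\delta}\Lambda M\xi',\ \Gamma_0\big)&\text{if }\Gamma_0\succeq s^2I,\\[2pt]
\big(\zeta+s\xi',\ s^2I\big)&\text{otherwise.}\end{cases}
\]
Given $\Pi$, the vector $v$ is Gaussian with mean $\zeta$ and covariance $\Gamma\succeq s^2I$. The point
\[
p=m+M^{-1}v
\]
is an idealized version of $z_i$ and is never evaluated. From the single observation $Y_i$, the block forms an estimate for every $c\in\mathcal C$:
\begin{align}
\omega_c&=(1+\ip{\theta_c}v)\big(1+d+\ip{\Gamma^{-1}(v-\zeta)}{u_c-v}\big)-\ip{\theta_c}{u_c-v},\label{eq:omega}\\
\hat f_c&=\psi\,Y_i\,\omega_c,\qquad\qquad \tilde f_c=\max\Big\{\hat f_c,\,-\frac{Vw_c}\lambda\Big\}-2\lambda Vw_c .\label{eq:est}
\end{align}
Restoring the block index, we use the averages
\[
\bar g(\pi)=\sum_x\pi_xg(x),\qquad \bar H(\pi)=\frac1N\sum_iH_i(\nu_i(\pi)),\qquad \tilde f(\pi)=\frac1N\sum_{i,c}\nu_{i,c}(\pi)\tilde f_{i,c}.
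\]

\begin{algorithm}[ht]
\caption{Blockwise DFO with feasible evaluations}\label{alg:main}
\textbf{Input:} $X$, $g$, $G$ and a budget $T$. Set the parameters by \eqref{eq:param}.\\
If $\lambda>1$, return a minimizer of $g$ on $X$.\\
\For{$t=1,\dots,T$}{
\textbf{Step 1 (Coordination).} Choose a distribution $\pi_t$ on $\mathcal X$ that minimizes
\[
\Phi_t(\pi)=\eta\,t\,\bar g(\pi)+\eta\sum_{\tau<t}\tilde f^{\,\tau}(\pi)-\bar H(\pi),
\]
breaking ties by a fixed measurable rule. Let $\mu^t$ be its mean.\\
\textbf{Step 2 (Local geometry).} For each block, solve \eqref{eq:H} with $\nu=\nu_i(\pi_t)$.\\
\textbf{Step 3 (Evaluation).} Draw $z$ from $\pi_t$ by \eqref{eq:query}, draw $\xi'$, and evaluate the system once at $z$.\\
\textbf{Step 4 (Estimation).} For each block $i$ and each $c\in\mathcal C_i$, compute $\tilde f^{\,t}_{i,c}$ by \eqref{eq:est}.
}
\textbf{Output:} $x^{\rm out}=\frac1T\sum_{t=1}^T\mu^t$.
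\end{algorithm}

\subsection{Convergence Analysis of Algorithm~\ref{alg:main}}

Assumptions~\ref{ass:set}--\ref{ass:convex} are in force in the four lemmas below. The first three concern one block and one iteration. In them $\pi$ is arbitrary, and all expectations are conditional on the earlier iterations.

\begin{lemma}[Local geometry]\label{lem:geometry}
The minimizer $(M,a)$ in \eqref{eq:H} exists and is unique. At $\nu$, the function $H$ has the same directional derivatives as $h(\,\cdot\,;M,a)$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $-d\ell\le H(\nu)\le4d$, \ $\|M\|\le1/\delta$, and $\|M^{-1}\|\le5$;
\item $\sum_c\nu_cw_c\le3d$, and every $c\in\mathcal C$ satisfies $d\le w_c\le3/\delta$, $\|u_c\|\le4w_c$ and $\|\theta_c\|\le2$;
\item $2\sum_c\nu_cu_cu_c^\top/w_c+\delta^2M^2\succeq I$;
\item for every $v\in\R^d$,
\[
\sum_c\nu_c(1+\ip{\theta_c}v)=1,\qquad\sum_c\nu_c(1+\ip{\theta_c}v)\,c=m+M^{-1}v-\delta^2Mv .
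\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h(\nu;\cdot)$ is strictly convex on $\{M\succ0\}\times\R^d$, and $h(\nu;I,0)\le4d$. Where $h\le4d$, its first two terms confine the eigenvalues of $M$ to a compact subinterval of $(0,\infty)$, and its third term then bounds $a$. So the minimizer exists, is unique, and lies in a compact set independent of $\nu$. The claim about derivatives is Danskin's theorem \cite{danskin}.

The value of $h$ does not change when $M$ and $a$ are both multiplied on the left by an orthogonal matrix. By polar decomposition, $(M,a)$ therefore minimizes $h$ over all invertible matrices. Write $\varphi_c=\varphi(\nu_c)$. Differentiating in $a$, and along $t\mapsto((I+tE)M,(I+tE)a)$ for an arbitrary matrix $E$, gives
\begin{equation}\label{eq:foc}
\sum_c\varphi_c\frac{y_c}{w_c}=0,\qquad\sum_c\varphi_c\frac{y_cy_c^\top}{w_c}+\delta^2M^2=I .
\end{equation}
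The second identity gives $\|M\|\le1/\delta$, and hence $H(\nu)\ge-\log\det M\ge-d\ell$. Taking its trace and using $w_c\ge d$ and $\sum_c\varphi_c\le2$, we obtain
\[
\sum_c\nu_cw_c\le\sum_c\varphi_c\frac{\|y_c\|^2+d^2}{w_c}\le d+2d .
\]
In particular some $w_{c'}$ is at most $3d$, so every $w_c$ is at most $3d+2\|M\|\le3/\delta$. The vector $\bar y=\sum_c\nu_cy_c$ has norm at most $3d$, and $u_c=y_c-\bar y$. Thus $\|u_c\|\le4w_c$. The bound on $\theta_c$ follows from $\varphi_c\le2\nu_c$. This proves (ii).

By \eqref{eq:foc},
\[
\sum_c\varphi_c\frac{u_cu_c^\top}{w_c}=I-\delta^2M^2+\Big(\sum_c\frac{\varphi_c}{w_c}\Big)\bar y\bar y^\top ,
\]
which implies (iii). Also by \eqref{eq:foc}, $\sum_c\nu_c\theta_c=0$ and $\sum_c\nu_cu_c\theta_c^\top=I-\delta^2M^2$. Multiplying by $M^{-1}$ gives
\[
\sum_c\nu_c(c-m)\theta_c^\top=M^{-1}-\delta^2M .
\]
This proves (iv). The left side has norm at most $4$, so $\|M^{-1}\|\le4+\delta$, which completes (i).
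\end{proof}

Let $\Q$ be the measure with density $\psi$ with respect to the actual sampling law. It differs from block to block. By \eqref{eq:pgf}, it is a probability measure under which the numbers of samples with $(j_k,c_k)=(j,c)$ are independent Poisson variables with means $2^j\nu_c\chi_j(c)$. Since $\psi$ depends only on $\Pi$, conditional laws given $\Pi$ are unchanged. We write $\|Z\|_{L^q}=(\E_\Q\|Z\|^q)^{1/q}$.

\begin{lemma}[The common experiment seen from one block]\label{lem:experiment}
For every fixed $\theta\in\R^d$ with $\|\theta\|\le2$:
\begin{enumerate}[label=(\roman*)]
\item $\E\psi^3\le e^6$ and $\E_\Q v=0$;
\item $\|\zeta\|_{L^8}\le C$, \ $\|\ip\theta v\|_{L^8}\le C$, and $\|v\|_{L^4}\le C\sqrt d$;
\item $\Q(\ip\theta v<-1)\le C\delta^4$ and $\|z_i-p\|_{L^2}\le C\delta\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} By \eqref{eq:pgf},
\[
\log\E\psi^3=\sum_c\nu_c\sum_j2^j\big(\chi_j(c)^3-3\chi_j(c)+2\big).
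\]
The inner sum vanishes if $j(c)=0$. Otherwise, put $n=j(c)+1\ge2$. Then $2^{j(c)}<2w_c/R$, and the inner sum is at most
\[
2^{j(c)}(2+n^3-3n+2)\le2^{j(c)}(J+1)^3\le2w_c/d .
\]
Lemma~\ref{lem:geometry}(ii) now gives $\log\E\psi^3\le6$. Further,
\[
\E_\Q v=\E_\Q\zeta=\gamma\sum_c\nu_cu_c\sum_j\chi_j(c)=\gamma(J+1)\sum_c\nu_cu_c=0 .
\]

\textbf{Part (ii).} Let $S=\sum_k2^{-j_k}w_{c_k}$. Under $\Q$ every sample has $j_k\ge j(c_k)$, so every term of $S$ is at most $R$. Also $\E_\Q S=(J+1)\sum_c\nu_cw_c\le3d(J+1)\le R$. Since $e^t-1\le2t$ on $[0,1]$, formula \eqref{eq:pgf} yields
\begin{equation}\label{eq:S}
\E_\Q\exp(S/R)\le\exp(2\E_\Q S/R)\le e^2 .
\end{equation}
By Lemma~\ref{lem:geometry} and $s\le\gamma$, we have $\|\zeta\|\le4\gamma S$ and $\|\Gamma\|^{1/2}\le\gamma(4S+1)$. As $\gamma R\le1$, inequality \eqref{eq:S} bounds the $L^8$ norms of both quantities by $C$. The bounds on $v$ follow because $v$ is Gaussian with mean $\zeta$ and covariance $\Gamma$ given $\Pi$.

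\textbf{Part (iii).} Let $\mathcal G$ be the event that
\[
S\le4\ell R,\qquad|\xi_k|\le\Lambda\ \text{ for all }k,\qquad\Gamma_0\succeq s^2I .
\]
We claim that $\Q(\mathcal G^c)\le C\delta^4$. By \eqref{eq:S}, the first condition fails with probability at most $e^2\delta^4$. The expected number of samples under $\Q$ is at most $(J+1)2^J\le C\ell^2/\delta$, and $\Q(|\xi_k|>\Lambda\mid\Pi)\le2\delta^8$. So the second condition fails with probability at most $C\delta^4$.

For the third condition, let $j'(c)$ be the integer with $Dw_c\le2^{j'(c)}<2Dw_c$. Then $j(c)\le j'(c)\le J$, so $\chi_{j'(c)}(c)\ge1$. Keep only the samples with $j_k=j'(c_k)$, and put
\[
W=\delta^2M^2+\sum_{k:\,j_k=j'(c_k)}4^{-j_k}u_{c_k}u_{c_k}^\top .
\]
Each term of the sum has norm at most $16/D^2$. By Lemma~\ref{lem:geometry}(iii),
\[
\E_\Q W\succeq\delta^2M^2+\frac1{2D}\sum_c\nu_c\frac{u_cu_c^\top}{w_c}\succeq\frac1{4D}I .
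\]
Lemma~\ref{lem:chernoff} gives $W\succeq I/(8D)$ except with probability $de^{-D/512}=d\delta^5\le\delta^4$. Since $\Gamma_0\succeq(\gamma/\Lambda)^2W$, the claim follows.

On $\mathcal G$ we have $0\le\alpha_k\le2\gamma2^{-j_k}$. Therefore
\[
\sum_k\alpha_k\le2\gamma S\le\frac1{16},\qquad\Big\|\sum_k\alpha_ku_{c_k}\Big\|\le8\gamma S\le\frac14 .
\]
On $\mathcal G$, the inequality $\ip\theta v<-1$ thus forces $\frac{\gamma\delta}\Lambda\ip\theta{M\xi'}<-\frac12$. The left side is a centered Gaussian variable with standard deviation at most $2\gamma/\Lambda\le1/(2\Lambda)$. This event has probability at most $e^{-\Lambda^2/2}=\delta^8$, which proves the first bound in (iii).

On $\mathcal G$ the first case of \eqref{eq:query} applies, and
\[
z_i=\mu_i+\sum_k\alpha_k(x_i^k-\mu_i),\qquad p=m+\sum_k\alpha_k(c_k-m)+\frac{\gamma\delta}\Lambda\xi' .
\]
Both expressions contain the same convex combination, and $\|\mu_i-m\|\le\delta$ and $\|x_i^k-c_k\|\le\delta$. Hence $\|z_i-p\|\le\delta(1+\|\xi'\|)$ on $\mathcal G$. Everywhere, $\|z_i-p\|\le2+5\|v\|$. By H\"older's inequality,
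\[
\|z_i-p\|_{L^2}\le\delta(1+\sqrt d)+\Q(\mathcal G^c)^{1/4}\big(2+5\|v\|_{L^4}\big)\le C\delta\sqrt d .\qedhere
\]
\end{proof}

The next lemma says that, up to small errors, the expected estimates lie below $f_i$ at every point, while their $\nu$-average lies above the value at the mean.

\begin{lemma}[Block estimates]\label{lem:estimate}
There is an absolute constant $C_1\ge1$ such that, with $V=C_1/s$ and for all $c\in\mathcal C$,
\begin{equation}\label{eq:three}
\E\hat f_c\le f_i(c)+\frac{Vw_c}T,\qquad\sum_{c'}\nu_{c'}\E\hat f_{c'}\ge f_i(\mu_i)-\frac{Vd}T,\qquad\E\hat f_c^{\,2}\le V^2w_c^2 .
\end{equation}
\end{lemma}

\begin{proof}
The variables $\hat f_c$ do not depend on $V$, $\lambda$ or $\eta$, so $C_1$ can be chosen at the end. Write $f=f_i$, extended to $\R^d$.

\textbf{Second moment.} The vector $\xi=\Gamma^{-1/2}(v-\zeta)$ is standard normal and independent of $\Pi$, and
\[
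\ip{\Gamma^{-1}(v-\zeta)}{u_c-v}=\ip\xi{\Gamma^{-1/2}(u_c-\zeta)}-\|\xi\|^2 .
\]
The $L^8$ norm of this variable is at most $C(\|u_c\|+\|\zeta\|_{L^8})/s+Cd\le Cw_c/s$. With Lemma~\ref{lem:experiment}(ii), H\"older's inequality applied to \eqref{eq:omega} gives $\|\omega_c\|_{L^4}\le Cw_c/s$. The conditional second moment of $Y_i$ is at most $2$. Hence
\[
\E\hat f_c^{\,2}\le2\E_\Q[\psi\omega_c^2]\le2(\E\psi^3)^{1/2}\|\omega_c\|_{L^4}^2\le Cw_c^2/s^2 .
\]

\textbf{Mean.} By Assumption~\ref{ass:noise}, $\E\hat f_c=\E_\Q[f(z_i)\omega_c]$. Let $\sigma_c=\E_\Q[f(p)\omega_c]$. By Lemma~\ref{lem:experiment}(iii) and $G\delta\sqrt d\le1/T$,
\begin{equation}\label{eq:bias}
|\E\hat f_c-\sigma_c|\le G\|z_i-p\|_{L^2}\|\omega_c\|_{L^2}\le\frac{Cw_c}{sT}.
\end{equation}
Apply \eqref{eq:ibp}, conditionally on $\Pi$, to $\phi(v)=f(m+M^{-1}v)$ and $U(v)=(1+\ip{\theta_c}v)(u_c-v)$. We have
\[
\operatorname{div}U=\ip{\theta_c}{u_c-v}-d(1+\ip{\theta_c}v),\qquad\ip{\nabla\phi(v)}{u_c-v}=\ip{\nabla f(p)}{c-p}.
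\]
Comparison with \eqref{eq:omega} shows that $\sigma_c$ is a weighted average of tangent planes:
\begin{equation}\label{eq:tangent}
\sigma_c=\E_\Q\Big[(1+\ip{\theta_c}v)\big(f(p)+\ip{\nabla f(p)}{c-p}\big)\Big].
\end{equation}

\textbf{Upper bound.} The weight $1+\ip{\theta_c}v$ has mean one under $\Q$. By convexity, $f(c)-f(p)-\ip{\nabla f(p)}{c-p}$ lies between $0$ and $2G\|c-p\|$. Also $\|c-p\|\le2+5\|v\|$. Therefore
\begin{align*}
\sigma_c-f(c)&\le2G\,\E_\Q\big[(1+\ip{\theta_c}v)_-\|c-p\|\big]\\
&\le2G\,\Q(\ip{\theta_c}v<-1)^{1/2}\,\|\ip{\theta_c}v\|_{L^4}\,\|c-p\|_{L^4}\le CG\delta^2\sqrt d\le C/T .
\end{align*}

\textbf{Lower bound.} Average \eqref{eq:tangent} over $\nu$ and use Lemma~\ref{lem:geometry}(iv). Since $\E_\Q p=m$, Jensen's inequality gives
\[
\sum_c\nu_c\sigma_c=\E_\Q f(p)-\delta^2\E_\Q\ip{\nabla f(p)}{Mv}\ge f(m)-CG\delta\sqrt d\ge f(\mu_i)-C/T .
\]
Combining the last two bounds with \eqref{eq:bias} and $\sum_c\nu_cw_c\le3d$ proves \eqref{eq:three} for a sufficiently large absolute constant $C_1$.
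\end{proof}

\begin{lemma}[One coordination step]\label{lem:update}
Suppose that $\lambda\le1$. Let $\nu_{i,c}$ and $w_{i,c}$ be the marginals and weights in iteration $t$. Then every distribution $\pi$ on $\mathcal X$ satisfies
\[
\Phi_t(\pi)+\eta\tilde f^{\,t}(\pi)\ge\Phi_t(\pi_t)+\eta\tilde f^{\,t}(\pi_t)-\eta\Delta_t,\qquad
\Delta_t:=\frac{\eta L}N\sum_{i,c}(\nu_{i,c}+\kappa)\frac{(\tilde f^{\,t}_{i,c})^2}{w_{i,c}} .
\]
\end{lemma}

\begin{proof}
In $\Phi_t$, replace each $H_i$ by $h_i(\,\cdot\,;M_i,a_i)$, with $(M_i,a_i)$ held at its value in iteration $t$. Call the result $\Psi$. Then $\Phi_t\ge\Psi$, with equality at $\pi_t$. By Lemma~\ref{lem:geometry}, the two functions have the same derivative at $\pi_t$ in the direction $\pi-\pi_t$. This derivative is nonnegative because $\pi_t$ minimizes $\Phi_t$.

Put $b_{i,c}=\nu_{i,c}+\kappa$ and $b'_{i,c}=\nu_{i,c}(\pi)+\kappa$. The only nonlinear terms of $\Psi$ are $-w_{i,c}\,\varphi(\nu_{i,c}(\pi))/N$. The formula for $\varphi''$ therefore gives
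\begin{equation}\label{eq:bregman}
\Phi_t(\pi)-\Phi_t(\pi_t)\ge\frac1N\sum_{i,c}\frac{w_{i,c}}L\Big(b'_{i,c}\log\frac{b'_{i,c}}{b_{i,c}}-b'_{i,c}+b_{i,c}\Big).
\end{equation}
For $b,b'>0$ and $y\ge-1$, minimization over $b'$ shows that
\[
b'\log\frac{b'}b-b'+b+y(b'-b)\ge-b(e^{-y}-1+y)\ge-by^2 .
\]
By \eqref{eq:est} and $\lambda\le1$, we have $\tilde f^{\,t}_{i,c}\ge-3Vw_{i,c}/\lambda$. So $y=\eta L\tilde f^{\,t}_{i,c}/w_{i,c}$ is at least $-1$. Add $\eta\tilde f^{\,t}(\pi)-\eta\tilde f^{\,t}(\pi_t)$ to \eqref{eq:bregman} and apply the last inequality to each term.
\end{proof}

\begin{remark}
The second moment in Lemma~\ref{lem:estimate} is bounded by a multiple of $w_c^2$, but Lemma~\ref{lem:geometry} controls only the average of $w_c$. An ordinary entropy regularizer would leave the average of $w_c^2$ in the bound. The regularizer \eqref{eq:H} supplies the missing factor $1/w_c$, while its range is only of order $d\ell$.
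\end{remark}

The lemmas combine into the main result.

\begin{theorem}[Evaluation complexity for the convex case]\label{thm:convex}
Suppose that Assumptions~\ref{ass:set}--\ref{ass:convex} hold. For every $T\ge1$, Algorithm~\ref{alg:main} makes at most $T$ evaluations, all at points of $X$, and returns $x^{\rm out}\in X$ with
\[
\E F(x^{\rm out})-\min_XF\le C\,\frac{d^{5/2}\log^6(8dGT)}{\sqrt T},
\]
where $C$ is an absolute constant. In particular, for $\epsilon\in(0,1]$, expected error $\epsilon$ is reached with $\widetilde O(d^5/\epsilon^2)$ feasible evaluations, for every $N$, $X$ and $g$.
\end{theorem}

\begin{proof}
If $\lambda>1$, then $T<4d\ell^2$. The bound then holds because a minimizer of $g$ has error at most one. Assume from now on that $\lambda\le1$, and note that $\lambda\ge1/T$.

Let $\E_t$ denote expectation given the iterations before $t$. For real $y$ and $b>0$ we have $0\le\max\{y,-b\}-y\le y^2/(4b)$. Hence the truncation in \eqref{eq:est} raises the mean of $\hat f_c$ by at most $\lambda Vw_c/4$. It does not increase the absolute value of $\hat f_c$. Lemma~\ref{lem:estimate} and $\sum_c\nu_{i,c}w_{i,c}\le3d$ then give
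\begin{equation}\label{eq:tilde}
\E_t\tilde f^{\,t}_{i,c}\le f_i(c),\qquad\sum_c\nu_{i,c}\E_t\tilde f^{\,t}_{i,c}\ge f_i(\mu_i^t)-7\lambda Vd,\qquad\E_t(\tilde f^{\,t}_{i,c})^2\le9V^2w_{i,c}^2 .
\end{equation}
Also $\kappa\sum_cw_{i,c}\le\kappa(3/\delta)^{d+1}=1$. Consequently
\begin{equation}\label{eq:Delta}
\E_t\Delta_t\le9\eta LV^2(3d+1)\le12\lambda Vd .
\end{equation}

Let $x^*$ minimize $F$. Let $\pi^*$ be the point mass at the element of $\mathcal X$ selected from the part that contains $x^*$. By the first inequality in \eqref{eq:tilde},
\begin{equation}\label{eq:comparator}
\bar g(\pi^*)+\E_t\tilde f^{\,t}(\pi^*)\le F(x^*)+\delta+G\delta\le F(x^*)+\lambda Vd .
\end{equation}
By the second inequality in \eqref{eq:tilde} and the convexity of $g$,
\begin{equation}\label{eq:iterate}
\bar g(\pi_t)+\E_t\tilde f^{\,t}(\pi_t)\ge F(\mu^t)-7\lambda Vd .
\end{equation}

Apply Lemma~\ref{lem:update} with $\pi=\pi_{t+1}$ for $t<T$, and with $\pi=\pi^*$ for $t=T$. Since $\Phi_{t+1}=\Phi_t+\eta\tilde f^{\,t}+\eta\bar g$ and $\Phi_1=\eta\bar g-\bar H$, these inequalities telescope to
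\[
\sum_{t=1}^T\big[\bar g(\pi_t)+\tilde f^{\,t}(\pi_t)-\bar g(\pi^*)-\tilde f^{\,t}(\pi^*)\big]\le\frac{\bar H(\pi_1)-\bar H(\pi^*)}\eta+\sum_{t=1}^T\Delta_t .
\]
By Lemma~\ref{lem:geometry}(i), the first term on the right is at most $3d\ell/\eta=9\lambda VdT$. Take expectations, insert \eqref{eq:Delta}--\eqref{eq:iterate}, and use the convexity of $F$:
\[
\E F(x^{\rm out})-F(x^*)\le\frac1T\sum_{t=1}^T\E F(\mu^t)-F(x^*)\le29\lambda Vd .
\]
By \eqref{eq:sizes}, $\lambda\le2\ell\sqrt{d/T}$ and $V\le Cd\ell^5$. This gives the stated bound.
\end{proof}

\begin{theorem}[Evaluation complexity for the nonconvex case]\label{thm:nonconvex}
Suppose that Assumptions~\ref{ass:set}--\ref{ass:noise} hold, and that each $f_i$ is $\rho$-weakly convex on an open convex set containing $K_i$, for a known $\rho\ge1$. For every $\epsilon\in(0,1]$, a total of $\widetilde O(d^5\rho^5/\epsilon^6)$ feasible evaluations suffices to produce $x\in X$ whose residual in \eqref{eq:kkt} satisfies $\E\|r(x)\|_{\rm av}^2\le\epsilon^2$. The count does not depend on $N$, $X$ or $g$.
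\end{theorem}

\begin{proof}
Let $x^0$ minimize $g$ on $X$, so that $F(x^0)-\min_XF\le1$. Given $x^k$, put $F_k(u)=F(u)+\rho\|u-x^k\|_{\rm av}^2$. The function $F_k/(5\rho)$ has the form \eqref{eq:problem}, with known term $g/(5\rho)$ and blocks
\[
u_i\mapsto\frac{f_i(u_i)+\rho\|u_i-x_i^k\|^2}{5\rho}.
\]
These blocks are convex and $G$-Lipschitz on $K_i$, and they take values in $[0,1]$. One evaluation \eqref{eq:oracle} gives their values with noise that satisfies Assumption~\ref{ass:noise}. By Theorem~\ref{thm:convex}, $\widetilde O(d^5\rho^4/\epsilon^4)$ evaluations yield $x^{k+1}\in X$ whose conditional expected error for $F_k$ is at most $\epsilon^2/(16\rho)$.

The function $F_k$ is $\rho$-strongly convex in $\|\cdot\|_{\rm av}$, and its minimizer is $P(x^k)$. Hence $\min_XF_k\le F(x^k)-\|r(x^k)\|_{\rm av}^2/(8\rho)$. Since $F\le F_k$,
\[
\E F(x^{k+1})\le\E F(x^k)-\frac{\E\|r(x^k)\|_{\rm av}^2}{8\rho}+\frac{\epsilon^2}{16\rho}.
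\]
Sum over $k=0,\dots,n-1$ with $n=\lceil16\rho/\epsilon^2\rceil$. A point $x$ chosen uniformly from $x^0,\dots,x^{n-1}$ satisfies $\E\|r(x)\|_{\rm av}^2\le8\rho/n+\epsilon^2/2\le\epsilon^2$.
\end{proof}

\subsection{Parameter Tuning}\label{sec:tuning}

The parameters in \eqref{eq:param} depend only on $d$, $G$ and $T$. No penalty parameter, multiplier bound or constraint qualification is involved. Since $G$ enters the error only through a logarithm, a crude upper bound on it is enough.

Each block can be translated and scaled into the unit ball, which changes only $G$. Blocks with fewer than $d$ variables can be padded with zeros. If the block values lie in $[0,\sigma]$ and the noise variance is at most $\sigma^2$, then dividing the objective by $\sigma$ gives the count $\widetilde O(d^5\sigma^2/\epsilon^2)$ in Theorem~\ref{thm:convex}, with the logarithms taken for the scaled problem. The weights $1/N$ can be replaced by any positive weights with sum one, without changing its proof.

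\section{Examples}\label{sec:examples}

The examples in this section are analytical. The first gives lower bounds, and the other two show how the theorems apply.

\subsection{A linear problem}

The following proposition uses the standard hypercube argument; compare \cite{shamir}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Fix $N$, $d$ and $T$, and let the $e_i$ be independent standard normal variables. For every algorithm that makes $T$ feasible evaluations and returns a point of $X$, some instance satisfying Assumptions~\ref{ass:set}--\ref{ass:convex} with $G=1$ has expected error at least $\frac18\min\{1,d/\sqrt T\}$. If the algorithm observes only $\frac1N\sum_iY_i$, the bound is $\frac18\min\{1,d\sqrt{N/T}\}$.
\end{proposition}

\begin{proof}
Take $X=[-d^{-1/2},d^{-1/2}]^{Nd}$ and $g=0$. For uniformly random signs $\tau_{ij}$ and $0<\beta\le\frac12$, let
\[
f_i(x_i)=\frac12+\frac\beta{\sqrt d}\sum_{j=1}^d\tau_{ij}x_{ij}.
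\]
Each pair $(i,j)$ with $\tau_{ij}x_{ij}\ge0$ contributes at least $\beta/(Nd)$ to the error at $x$, and no pair contributes a negative amount.

Changing one sign changes the mean of one $Y_i$ by at most $2\beta/d$. By the chain rule, the relative entropy between the two laws of the transcript is at most $2T\beta^2/d^2$. For $\beta=\frac12\min\{1,d/\sqrt T\}$ this is at most $\frac12$, so by Pinsker's inequality the total variation distance is at most $\frac12$. For each pair, the output therefore satisfies $\tau_{ij}x_{ij}\ge0$ with probability at least $\frac14$. The expected error is at least $\beta/4$.

If only the average is observed, its mean changes by at most $2\beta/(Nd)$ and its variance is $1/N$. The relative entropy is then at most $2T\beta^2/(Nd^2)$, and we take $\beta=\frac12\min\{1,d\sqrt{N/T}\}$.
\end{proof}

For fixed $d$ and $G$, the worst-case number of feasible evaluations is thus $\epsilon^{-2}$ up to logarithmic factors, uniformly in $N$. With only the aggregate value it is at least of order $N\epsilon^{-2}$.

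\subsection{Arrowhead and chain structures}

The arrowhead and Rosenbrock benchmarks used in \cite{fasiku} are sums of elements with $d=2$. On a fixed box, the arrowhead elements are convex and the Rosenbrock elements have Lipschitz gradients. After a scaling that does not depend on the number of variables, Theorems~\ref{thm:convex} and~\ref{thm:nonconvex} apply to them respectively. Each evaluation is one run of the whole model at one input vector.

For such structures the coordination step also has size linear in $N$. Suppose that $g=0$ and that the blocks are subsets of the coordinates of a box, arranged in a junction tree. Take $\mathcal X$ to be a product grid. The function $\Phi_t$ depends on $\pi$ only through its block marginals. A family of marginals comes from some $\pi$ exactly when neighboring blocks agree on the law of their shared variables, and such a $\pi$ can be sampled along the tree \cite{wainwright}. Step~1 is then a convex program in at most $N(3/\delta)^d$ variables.

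\subsection{Network flows with black-box arc costs}

Consider $d$ commodities routed through a network with $N$ arcs. Let $x_i\in\R^d$ be the flows on arc $i$, and let $f_i$ be an unknown convex congestion cost. The set $X$ is defined by flow conservation, nonnegativity and joint capacities. A flow that violates these constraints cannot be put into operation, and the flow on one arc cannot in general be changed alone.

By Theorem~\ref{thm:convex}, operating the network at $\widetilde O(d^5/\epsilon^2)$ feasible flows is enough to find a flow whose expected average arc cost is within $\epsilon$ of the optimum. This number is the same for every size and topology of the network.

\section{Conclusion}\label{sec:conclusion}

We have shown that the number of noisy evaluations needed to optimize a coupled system of convex black boxes is bounded by a polynomial in the size of one block and in $1/\epsilon$, with the optimal power of $\epsilon$. This holds for every convex coupling, and every evaluation is a feasible state of the whole system. A bound with the same independence holds for approximate stationarity with weakly convex blocks. The scalability that \cite{fasiku} measures by per-block counts can therefore be attained in true system evaluations. What it requires is that the block values be observed separately.

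The result has four limitations, each of which suggests a question. First, Algorithm~\ref{alg:main} has large constants and in general optimizes over exponentially many candidates; we do not know whether the same count is attainable in polynomial time. Second, our bounds leave the exponent of $d$ between $2$ and $5$. Third, Theorem~\ref{thm:convex} controls the output and not the cost incurred at the evaluated points, and we do not know whether that cumulative excess cost can be $\mathrm{poly}(d,\log T)\sqrt T$ uniformly in $N$. Fourth, Lipschitz blocks that are not weakly convex, such as the ReLU network losses in \cite{fasiku}, are not covered.

\end{document}
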